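\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}

\title{Batched Graphical Allocation: Tight Worst-Case Bounds\\ for Large Batches on Expanders of Polynomial Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In graphical allocation, $n$ bins are the vertices of a $d$-regular graph, and each ball joins the lighter endpoint of a random edge. Los and Sauerwald~\cite{LS22a} studied this process when balls arrive in batches of size $b$ and see only the loads at the start of their batch. On expanders, their analysis bounds the gap between the maximum and the average load by $\Oh(\frac bn\log n)$.

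We show that the logarithmic factor cannot be removed in general, even though the bins start empty and ties are broken at random. Let $\lambda\le 1/2$ bound the absolute values of the non-trivial normalized eigenvalues.
\begin{enumerate}
\item Let $R:=\min\{d,n/d,b/(nd)\}$. If $R\ge\log^3 n$ and $\lambda\ge R^{-c}$ for a small constant $c>0$, then on some simple $(n,d,\lambda)$-graph the gap reaches $\Omega\big(\frac bn\cdot\frac{\log R}{\log(1/\lambda)}\big)$ within $\Oh(\log n)$ batches, with high probability.
\item If $b\ge \kappa n\log n$ for a large constant $\kappa$, then on every $(n,d,\lambda)$-graph the gap after any given batch is $\Oh\big(\frac bn\big(1+\frac{\log(n/d)}{\log(1/\lambda)}\big)\big)$, with high probability.
\end{enumerate}
For $\lambda$ as in the first item, the bounds match whenever $n^{\Omega(1)}\le d\le n/\log^3n$ and $b\ge n^{1+\Omega(1)}d$. The construction also disproves the additive bound $\Oh(b/n+\log n)$ stated in~\cite{LS22a} for time-dependent probability vectors.
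\end{abstract}

\tableofcontents

\section{Introduction}

\textbf{Motivation.} Suppose that $m$ balls are placed into $n$ bins one at a time, each into the lighter of two random bins. For this \textsc{Two-Choice} process the \emph{gap}, that is, the maximum load minus the average load, is $\log_2\log n+\Oh(1)$ w.h.p.\footnote{With high probability, meaning with probability $1-n^{-\Omega(1)}$.}~\cite{ABKU99,BCSV06}. Distributed systems impose two further constraints. Only certain pairs of servers can share a job, which leads to \emph{graphical} allocation~\cite{KP06,PTW15}. Also, load reports are refreshed only periodically, which leads to the \emph{batched} setting~\cite{M00,BCEFN12}.

Los and Sauerwald~\cite{LS22a} analyzed the two constraints together. For a $d$-regular graph of conductance $\Phi$ and batch size $b\ge n$, they bound the gap by $\Oh(\frac{d^2}{\Phi}\cdot\frac bn\log n)$. The factor $d^2$ is inessential, because no vertex of a regular graph receives a ball with probability above $2/n$. So the bound to compare against on expanders is $\Oh(\frac bn\log n)$.

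For $b\le n^3$, they also state the stronger bound $\Oh(b/n+\log n)$ for all processes, including time-dependent ones, that satisfy two conditions $\mathcal C_1,\mathcal C_2$ with constant parameters. They apply it to expanders of bounded degree, and close by asking about better bounds for dense graphs.

One might expect a dense expander to behave like the complete graph, so that the costs $b/n$ and $\log n$ add. We show that they can multiply, even on expanders of degree $n^{0.99}$. For polynomial degrees and large batches, we determine how much spectral expansion is needed to prevent this.

\medskip\noindent\textbf{Related Work.} For batched \textsc{Two-Choice} with $b=n$, Berenbrink, Czumaj, Englert, Friedetzky and Nagel~\cite{BCEFN12} proved a gap of $\Oh(\log n)$, later sharpened to $\Theta(\log n/\log\log n)$~\cite{LS22b}. For $b\ge n\log n$, the lower bound in~\cite{LS22a} is $\Omega(b/n)$, and it comes from one bin being overfilled in one batch. Less aggressive rules for large batches are studied in~\cite{LS23a}, and the drift theorem behind the upper bounds is developed further in~\cite{LS23b}.

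Without batches, Peres, Talwar and Wieder~\cite{PTW15} bound the graphical gap by $\Oh(\log n/\Phi)$. This improves to $\Oh(\log\log n)$ when $\lambda\le n^{-\Omega(1)}$~\cite{LS22c}. Non-greedy rules achieve polylogarithmic gaps on all connected regular graphs of bounded degree~\cite{BF22,O26b}. In contrast, Okechukwu~\cite{O26a} showed that the greedy rule on the cycle produces load differences of order at least $\sqrt n$. These results concern the sequential process.

\begin{table}[t]
\centering\footnotesize
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{ccccc}
\textbf{Graph}&\textbf{Batch Size}&\textbf{Weights}&\textbf{Gap Bound}&\textbf{Reference}\\\hline
none (\textsc{Two-Choice})&$b\ge n\log n$&unit&$\Omega(\frac bn)$&\cite{LS22a}\\\hline
conductance $\Phi$&$b\ge n$&random&$\Oh(\frac bn\cdot\frac{\log n}{\Phi})$&analysis of \cite{LS22a}\\\hline
conductance $\Phi$&$b\ge\kappa n\log n/\Phi^2$&random&$\Oh(\frac bn\cdot\frac{\log(2n/d)}{\Phi})$&Thm~\ref{thm:upper}\\\hline
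every $(n,d,\lambda)$-graph&$b\ge\kappa n\log n$&random&$\Oh\big(\frac bn\big(1+\frac{\log(n/d)}{\log(1/\lambda)}\big)\big)$&Thm~\ref{thm:upper}\\\hline
some $(n,d,\lambda)$-graph&$b\ge n^{1+\gamma}d$&unit&$\Omega\big(\frac bn\cdot\frac{\log(n/d)}{\log(1/\lambda)}\big)$&Cor~\ref{cor:tight}\\\hline
\end{tabular}
\caption{Earlier and new bounds, for $\lambda\le1/2$ and a large constant $\kappa$. The last row holds for a particular $m$. It assumes $n^\gamma\le d\le n/\log^3n$ and $\lambda\ge(d/n)^{c\gamma}$, for a constant $\gamma>0$.}\label{tab}
\end{table}

\medskip\noindent\textbf{Our Results.} Our main result is a lower bound (Theorem~\ref{thm:lower}). Let $R:=\min\{d,n/d,b/(nd)\}$ be at least $\log^3n$, and let $R^{-c}\le\lambda\le1/2$. We construct a simple $(n,d,\lambda)$-graph on which, for some $m=\Oh(b\log n)$, w.h.p.
\[
\Gap(m)=\Omega\Big(\frac bn\cdot\frac{\log R}{\log(1/\lambda)}\Big).
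\]
For example, $d\approx\sqrt n$, $b=n^2$ and $\lambda=1/2$ give $\Omega(\frac bn\log n)$.

We complement this with upper bounds that improve as the degree grows (Theorem~\ref{thm:upper}). They require $b\ge\kappa n\log n/\Phi^2$ and allow weighted balls. Fix $\gamma>0$, and let $n^{\gamma}\le d\le n/\log^3n$ and $b\ge n^{1+\gamma}d$. In this range the two theorems determine the worst-case gap for all $\lambda$ as above. They show that the additive bound holds for all $(n,d,\lambda)$-graphs exactly when $\lambda\le(d/n)^{\Omega(1)}$ (Corollary~\ref{cor:tight}).

Finally, consider the time-dependent processes satisfying $\mathcal C_1,\mathcal C_2$ with constant parameters. For every $b\ge n^{1+\gamma}$, the bound $\Oh(\frac bn\log n)$ of~\cite{LS22a} is tight for this class, so the additive bound stated for it is false (Corollary~\ref{cor:false}). This does not affect \textsc{Two-Choice}, the $(1+\beta)$-process or \textsc{Quantile}. Table~\ref{tab} compares the bounds.

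\medskip\noindent\textbf{Our Techniques.} Consider layers of geometrically decreasing size, in which every vertex has most of its neighbors in the preceding layer. If each layer is slightly more loaded than the next, then all layers rise together for many batches. The difficulty is to make this ordering arise by itself. All bins start alike, and after the first batch the random differences inside a layer are far larger than those between layer averages.

We show that the next four batches largely cancel the former and amplify the latter. Prescribing the rough shape of a layer's fluctuation then costs only a constant factor in probability, however large the layer is. So we can afford to do this for logarithmically many layers.

Several ingredients are borrowed. Load is pushed through shrinking layers in the sequential lower bound of Bansal, Prabhu, Singla and Sundaram~\cite{BPSS26}, which uses irregular graphs. The amplification of a central-limit fluctuation in a few rounds is known from majority dynamics~\cite{BCOTT16,FKM20}. Our cancellation estimate is a variant of Bahadur's representation of sample quantiles~\cite{B66}. The upper bound starts from the hyperbolic cosine potential of~\cite{PTW15,LS22a}.

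\medskip\noindent\textbf{Organization.} Section~\ref{sec:notation} defines the process. Section~\ref{sec:upper} proves the upper bounds and Section~\ref{sec:lower} the lower bound. Section~\ref{sec:appl} derives the two corollaries, and Section~\ref{sec:concl} lists open problems. Auxiliary facts are in Appendix~\ref{sec:tools}.

\section{Notation}\label{sec:notation}

\subsection{Graphs and the Process}

Throughout, $n$ is sufficiently large and $G=(V,E)$ is a simple connected $d$-regular graph on $n$ vertices. Its conductance is
\[
\Phi:=\min_{1\le|A|\le n/2}\frac{|E(A,V\setminus A)|}{d|A|}.
\]
We call $G$ an \emph{$(n,d,\lambda)$-graph} if the second largest singular value of its adjacency matrix is at most $\lambda d$. In that case $\Phi\ge(1-\lambda)/2$ and $\lambda\ge1/n$.

Ball weights are independent copies of a variable $W\ge0$ with $\E[W]=1$ and $\E[e^{aW}]<\infty$ for some $a>0$. The lower bound uses $W\equiv1$.

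\begin{framed}
\noindent\underline{Batched Graphical Allocation}\\
\textsf{Parameters:} A graph $G$, a batch size $b$ and a weight distribution. All bins start empty.\\
\textsf{Iteration:} Each of the next $b$ balls independently picks a uniform edge. It joins the endpoint that was lighter at the start of the batch.\\
\textsf{Ties:} Under rule (T1), every ball tosses its own fair coin. Under rule (T2), all balls of a batch follow one uniformly random ranking of the bins, drawn afresh for that batch.
\end{framed}

Both theorems hold under either rule.

\subsection{Scaled Loads}

Let $z^t_v$ be the load of $v$ after $t$ batches, minus the average load, measured in units of $b/n$. Thus $\sum_vz_v^t=0$ and $\Gap(tb)=\frac bn\max_vz^t_v$.

A ball of batch $t+1$ joins $v$ with probability $(1+\Delta_v^t)/n$, and we write
\begin{equation}\label{eq:update}
z_v^{t+1}=z_v^t+\Delta_v^t+\xi_v^t,\qquad \Delta_v^t=\frac1d\sum_{u:\,uv\in E}\sgn(z^t_u-z^t_v).
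\end{equation}
At a tie, the sign is $0$ under (T1) and is given by the ranking under (T2). Either way it is antisymmetric in $u$ and $v$. We call $\xi^t_v$ the \emph{noise}.

\begin{lem}\label{lem:noise}
There is $c_W>0$ such that, given the past and the current ranking, $\E[e^{a\xi_v^t}]\le\exp(\frac{a^2n}{c_Wb})$ for $|a|\le c_Wb/n$. Consequently, $\Pr[|\xi_v^t|>x]\le2\exp(-\frac{c_Wx^2b}{4n})$ for $0<x\le1$.
\end{lem}
\begin{proof}
The noise is $n/b$ times a centered sum of $b$ independent copies of $X:=W\cdot(I-1/n)$. Here $I$ is a Bernoulli variable of mean at most $2/n$, independent of $W$. Since $e^y\le1+y+y^2e^{|y|}$, we have $\E[e^{sX}]\le\exp(s\E[X]+\Oh(s^2/n))$ for small $|s|$. This gives the first claim. The second is Markov's inequality with $a=\pm c_Wxb/(2n)$.
\end{proof}

\section{An Upper Bound that Improves with the Degree}\label{sec:upper}

A vertex is pushed down unless many of its neighbors are at least as high. So it suffices to find a level with at most $d/4$ vertices above it.

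\begin{thm}\label{thm:upper}
There is a constant $\kappa$, depending only on the weight distribution, with the following property. Let $b\ge\kappa n\log n/\Phi^2$ and let $m$ be a multiple of $b$. Then with probability at least $1-n^{-2}$:
\begin{enumerate}
\item[(i)] $\Gap(m)\le\kappa\cdot\frac bn\cdot\frac{\log(2n/d)}{\Phi}$.
\item[(ii)] If $G$ is an $(n,d,\lambda)$-graph with $\lambda\le1/2$, then $\Gap(m)\le\kappa\cdot\frac bn\cdot\big(1+\frac{\log(n/d)}{\log(1/\lambda)}\big)$.
\end{enumerate}
\end{thm}

Let $\alpha:=\Phi/6$ and $\Gamma^t:=\sum_v\cosh(\alpha z_v^t)$. The next lemma is a graphical form of the drift inequality of~\cite{PTW15,LS22a}. We give a direct proof that covers ties.

\begin{lem}\label{lem:drift}
For every $t$, we have $\sum_v\cosh(\alpha(z_v^t+\Delta_v^t))\le(1-\alpha^2)\Gamma^t+2\alpha^2n$.
\end{lem}
\begin{proof}
Put $f_v:=\sinh(\alpha z_v^t)$ and $f_*:=\sinh(\alpha z_*)$, where $z_*$ is a median of $z^t$. As $|\Delta^t_v|\le1$, the left side is at most $(1+\alpha^2)\Gamma^t+\alpha\sum_v\Delta^t_vf_v$. Applying the definition of $\Phi$ to the level sets of $f$ gives
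\[
\sum_v\Delta^t_vf_v=-\frac1d\sum_{uv\in E}|f_u-f_v|\le-\Phi\sum_v|f_v-f_*|.
\]
By symmetry assume $z_*\ge0$. At most $n/2$ coordinates of $z^t$ are negative, and their absolute values sum to at least $nz_*/2$. By convexity, $\frac n2f_*\le\sum_{v:f_v<0}|f_v|\le\sum_v|f_v-f_*|$. Hence
\[
3\sum_v|f_v-f_*|\ge\sum_v|f_v|\ge\Gamma^t-n.
\]
The lemma follows since $\alpha\Phi/3=2\alpha^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $\max_v|\xi_v^t|\le\alpha/2$, then the noise multiplies the sum in Lemma~\ref{lem:drift} by at most $e^{\alpha^2/2}$. This gives $\Gamma^{t+1}\le e^{-\alpha^2/2}\Gamma^t+3\alpha^2n$, and so
\begin{equation}\label{eq:contract}
\Gamma^{t+1}-7n\le e^{-\alpha^2/2}(\Gamma^t-7n).
\end{equation}
By Lemma~\ref{lem:noise}, the same inequality always holds in conditional expectation. Therefore $\E[\Gamma^t]\le7n$ for all $t$.

Let $T:=m/b$ and $t_j:=\max\{0,T-jn^5\}$. With probability at least $1-n^{-2}$, we have $\Gamma^{t_3}\le7n^4$, and $|\xi^t_v|\le\alpha/2$ for all $v$ and all $t\in[t_3,T)$. We assume this from now on. Since $\Phi\ge n^{-2}$ and $\Gamma^0=n$, \eqref{eq:contract} gives $\Gamma^t\le8n$ on $[t_2,T]$. Writing $n_t(x):=|\{v:z_v^t\ge x\}|$, we get
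\begin{equation}\label{eq:tail}
n_t(x)\le16ne^{-\alpha x}\qquad\text{for }t\in[t_2,T].
\end{equation}

In one batch no vertex rises by more than $2$. If at most $d/4$ neighbors of $v$ are at least as high as $v$, then $\Delta^t_v\le-1/2$, and $v$ falls by at least $1/3$.

Suppose that $h\ge0$ and $n_t(h)\le d/4$ on $[t_1,T]$. On this interval,
\[
\max_vz_v^{t+1}\le\max\big\{\max_vz_v^t-\tfrac13,\ h+2\big\}.
\]
The maximum at time $t_1$ is at most $\alpha^{-1}\log(16n)$, and it is $0$ if $t_1=0$. Hence $\max_vz_v^T\le h+2$. By \eqref{eq:tail} we may take $h:=\alpha^{-1}\log(64n/d)$, which proves (i).

For (ii) we have $\alpha\ge1/24$, and by (i) we may assume $\lambda\le2^{-12}$. Let $h_0:=\alpha^{-1}\log128$, so that $n_t(h_0)\le n/8$ on $[t_2,T]$. For any $A\subseteq V$, the spectral bound gives
\[
\sum_v\Big(\frac{|\{u\in A:uv\in E\}|}{d}-\frac{|A|}n\Big)^2\le\lambda^2|A|.
\]
So if $|A|\le n/8$, then at most $64\lambda^2|A|$ vertices have more than $d/4$ neighbors in $A$. It follows that
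\[
n_{t+1}(x)\le n_t(x+\tfrac13)+64\lambda^2n_t(x-2)\qquad\text{for }x\ge h_0+2,\ t\in[t_2,T).
\]
Let $\rho:=\frac12\log(1/\lambda)$ and $\Lambda^t:=\sup_{x\ge h_0}n_t(x)e^{\rho(x-h_0)}$. Since $\lambda^{1/6}+64\lambda\le1/2$, we obtain $\Lambda^{t+1}\le\max\{\Lambda^t/2,n/\lambda\}$. Also $\Lambda^{t_2}\le e^{\Oh(\log^2n)}$ and $\Lambda^0=0$. Hence $\Lambda^t\le n/\lambda$ on $[t_1,T]$, and we may take $h:=h_0+2+\rho^{-1}\log(4n/d)$.
\end{proof}

\section{A Lower Bound with Random Tie-Breaking}\label{sec:lower}

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $nd$ be even, and suppose that
\[
R:=\min\Big\{d,\ \frac nd,\ \frac b{nd}\Big\}\ge\log^3n\qquad\text{and}\qquad R^{-c}\le\lambda\le\frac12.
\]
Then for unit weights and either tie-breaking rule, there are a simple $(n,d,\lambda)$-graph and a multiple $m=\Oh(b\log n)$ of $b$ such that
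\[
\Pr\Big[\Gap(m)\ge c\cdot\frac bn\cdot\frac{\log R}{\log(1/\lambda)}\Big]\ge1-n^{-2}.
\]
\end{thm}

The graph contains many copies of a gadget. The gadget consists of layers $V_0,V_1,\ldots$ whose sizes shrink by a factor of about $K=\Theta(\lambda^{-2})$. Almost all of its edges join consecutive layers, and a few \emph{chords} join distant layers of equal parity. The proof has four steps.
\begin{enumerate}
\item In some copy, the first batch leaves even layers slightly overloaded and odd layers slightly underloaded. This holds only on average over each layer (Lemma~\ref{lem:good}).
\item Batch 3 nearly undoes batch 2, and batch 5 nearly undoes batch 4. What remains is the amplified bias: almost every vertex of an even layer is overloaded, and almost every vertex of an odd layer is underloaded (Lemmas~\ref{lem:three} and~\ref{lem:five}).
\item Batch 7 undoes batch 6, except along the chords. Their weights are chosen so that the middle layers end up sorted by size (Lemma~\ref{lem:seven}).
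\item The sorted layers rise together. The ordering is lost only at the two ends, one layer per batch (Lemma~\ref{lem:rise}).
\end{enumerate}

\subsection{The Construction}

\textbf{Parameters.} Let $K_0$ and $g_0$ be large absolute constants. Put $K:=\lceil K_0/\lambda^2\rceil$, and let $g$ be the largest even integer with $K^{10^4g}\le R$. If $c$ is small enough, then $g\ge g_0$ and $g=\Theta(\log R/\log(1/\lambda))$. Let $k:=5g-1$ and $s_i:=(-1)^i$. From here on, the constants in $\Oh(\cdot)$ are absolute and do not depend on $K_0$ or $g_0$.

\medskip\noindent\textbf{The skeleton.} This is a weighted graph on $\{0,\ldots,k\}$. Its \emph{path edges} and \emph{chords} have weights
\[
e_{i,i+1}:=\Big\lceil\frac{K^{2k-i}}{k+i}\Big\rceil\quad(0\le i<k),\qquad
e_{i,i+g}:=\begin{cases}2+s_i&\text{if }g\le i<2g,\\2&\text{if }2g\le i<4g.\end{cases}
\]
Weights are symmetric, and all other pairs have weight $0$. The skeleton has no triangle. Indeed, by parity a triangle would contain zero or two path edges. The chords alone form disjoint paths, and two adjacent path edges span distance $2\neq g$.

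Let $a_0:=Ke_{0,1}$, let $a_i:=\sum_je_{ij}$ for $i\ge1$, and let $M:=\sum_ia_i$. Then
\[
K/2\le a_{i-1}/a_i\le2K,\qquad a_i\ge K^{4g},\qquad K^{9g}\le M\le K^{10g}\le R^{1/1000}.
\]
In particular $d\ge M^{1000}$, which we use without further comment. We fix the scales
\[
\varepsilon:=M^{-2},\qquad\mu:=M^{-8},\qquad\eta:=M^{-12}=\mu^{3/2},\qquad\zeta:=\eta/\sqrt d.
\]

\medskip\noindent\textbf{The gadget.} Let $D:=dM^{16}$. Layer $i$ is $V_i:=[a_i]\times\mathbb Z_D$, and we call $V_0$ the \emph{root layer}. Write $N_i:=|V_i|$ and $\mu_i:=\sqrt{d/N_i}$, so that $\mu/\sqrt M\le\mu_i\le\mu$.

For each skeleton edge $ij$, choose a set $C_{ij}\subseteq\mathbb Z_D$ of size $\ell_{ij}:=\lfloor de_{ij}/(a_ia_j)\rfloor$ whose non-trivial character sums are $\Oh(\sqrt{d\log d})$. A random set has this property, by Hoeffding's inequality for sampling without replacement~\cite{H63}. Join $(p,x)\in V_i$ to $(p',x')\in V_j$ whenever $x+x'\in C_{ij}$. The gadget is simple and triangle-free. We write $u\sim v$ for adjacency in the gadget, and $P$ for its adjacency matrix divided by $d$.

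Each vertex of $V_i$ has exactly $dQ_{ij}$ neighbors in $V_j$, where
\[
Q_{ij}:=\frac{\ell_{ij}a_j}{d}\in\Big[\frac{e_{ij}}{a_i}-\frac{a_j}{d},\ \frac{e_{ij}}{a_i}\Big].
\]
So root vertices have degree at most $d/K$, and all other vertices have degree in $[d-M,d]$. The matrix $S_{ij}:=Q_{ij}\sqrt{N_i/N_j}=e_{ij}/\sqrt{a_ia_j}+\Oh(M/d)$ is symmetric. Its path entries lie in $[0.9/\sqrt K,\,1.1/\sqrt K]$, and its chord entries are at most $1/K$.

Let $\Pi$ be the projection that averages a vector over each layer. It commutes with $P$. Put $\bar P:=P\Pi$ and $P_\perp:=P-\bar P$, so that $P^2=\bar P^2+P_\perp^2$. By the choice of the sets $C_{ij}$, each block of $P_\perp$ has norm $\Oh(M\sqrt{d\log d}/d)$. Each block row has at most four non-zero blocks. Hence, with $\one_v$ the unit vector at $v$,
\begin{equation}\label{eq:perp}
\|P_\perp\|\le d^{-1/3},\qquad\|P_\perp\one_v\|_2\le d^{-1/2},\qquad\|P_\perp^2\one_v\|_2\le d^{-5/6}.
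\end{equation}
The entries of $P_\perp$ have absolute value at most $1/d$. Since $\|\bar P\|=\|S\|$, we also have $\|P\|\le3/\sqrt K$.

Two consecutive batches will act on layer biases through the matrix $S^2-S$. This matrix preserves alternating signs.

\begin{lem}\label{lem:alt}
Suppose that $|q_j|\le A$ for all $j$ within skeleton distance two of $i$. Then $|((S^2-S)q)_i|\le4A/\sqrt K$. If moreover $s_jq_j\ge A'\ge A/20$ for these $j$, then $s_i((S^2-S)q)_i\ge A'/(2\sqrt K)$.
\end{lem}
\begin{proof}
The row sums of $S$ are at most $3/\sqrt K$, which gives the first claim. For the second, the path entries of $-S$ contribute at least $0.9A'/\sqrt K$. The chord entries and $S^2$ together contribute at most $11A/K$ in absolute value.
\end{proof}

Next we embed many gadgets into one expander.

\begin{lem}\label{lem:graph}
There is a simple $(n,d,\lambda)$-graph containing $L:=\lfloor n/(2MD)\rfloor$ vertex-disjoint copies of the gadget.
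\end{lem}
\begin{proof}
Take $L$ copies and add isolated vertices until there are $n$ vertices. Let $V^*$ consist of the root vertices and the added vertices, so $|V^*|\ge n/2$. Let $d_1$ be the largest even integer not exceeding $d(1-2/K)$. On $V^*$, place a $d_1$-regular circulant graph whose non-trivial eigenvalues are $\Oh(\sqrt{d\log n})$ in absolute value. A random connection set works, again by Hoeffding's inequality. Now each vertex of $V^*$ lacks between $d/K$ and $3d/K$ edges, and every other vertex lacks at most $M\le d/K$.

Add a largest possible set of \emph{extra} edges that keeps the graph simple and all degrees at most $d$. The vertices that still lack an edge are pairwise adjacent, so there are at most $d$ of them. Hence there are at least $(n/2-d)d/(2K)$ extra edges.

Suppose the graph is not yet $d$-regular. Since $nd$ is even, there are $u$ and $v$ that each lack an edge, where $u=v$ is allowed if it lacks two. At most $6d(d+1)/K$ extra edges touch $u$, $v$ or their neighbors. As $n/d$ is large, some extra edge $xy$ touches none of them. Replacing $xy$ by $ux$ and $vy$ contradicts maximality.

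So the graph is $d$-regular. After division by $d$, the gadget edges and the extra edges form matrices of norm at most $3/\sqrt K$ and $3/K$. By Weyl's inequality, the second singular value is at most $\Oh(\sqrt{\log n/d})+3/\sqrt K+3/K\le4/\sqrt K\le\lambda$.
\end{proof}

A non-root vertex has at most $M$ edges that are not gadget edges. They affect \eqref{eq:update} by at most $M/d\le\zeta$.

\subsection{Step 1: Some Copy Is Good}

We encode the first random ordering by \emph{marks} $U_v\in[0,1]$. In this subsection, the marks on a gadget are independent and uniform. They are linked to the process in Section~\ref{sec:complete}.

Let $\one_{\le x}$ be the indicator vector of $\{v:U_v\le x\}$, and let $\tau(x):=\sqrt{x(1-x)}$. For a layer $i$, define
\[
w_i(x):=\sqrt{N_i}\,\Big(x-\frac{|\{v\in V_i:U_v\le x\}|}{N_i}\Big),\qquad h_i(x):=\big((S^2-S)w(x)\big)_i.
\]
Positive $w_i$ means that the marks of $V_i$ are biased upwards. For $v\in V_i$, define
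\begin{gather*}
F_v(x):=(P\one_{\le x})_v,\qquad Z_v:=F_v(U_v),\qquad H_v(x):=\tfrac1d|\{u\sim v:Z_u\le x\}|,\\
A_v:=\sqrt d\,(P_\perp\one_{\le U_v})_v,\qquad B_v:=\mu_ih_i(U_v).
\end{gather*}
For $i\ge1$, the quantity $\sigma_i^2:=d\|P_\perp\one_v\|_2^2=\sum_j(Q_{ij}-\mu_j^2Q_{ij}^2)$ equals $1-\Oh(\mu^2)$.

Fix a smooth non-increasing function $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[\eta,\infty)$, with $r$-th derivative $\Oh(\eta^{-r})$ for $r\le3$. Let $\mathcal Z$ be an independent standard normal variable, and put
\[
X_v(y):=\chi(A_v+B_v-y)-\E_{\mathcal Z}\big[\chi(\sigma_i\tau(U_v)\mathcal Z+B_v-y)\big].
\]
We call the marks \emph{good} if they are distinct and satisfy the following conditions. Only $\mathcal G_1$ is unlikely.
\begin{itemize}
\item \textbf{Condition $\mathcal G_1$:} For all $i$, we have $|w_i|\le2$ on $[0,1]$ and $s_iw_i\ge1$ on $[10^{-5},1-10^{-5}]$.
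\item \textbf{Condition $\mathcal G_2$:} For all non-root $v$ and all $x,x'\in[0,1]$ with $|x-x'|\le4d^{-0.45}$,
\[
|F_v(x)-x|\le d^{-0.45}\qquad\text{and}\qquad|F_v(x)-F_v(x')-(x-x')|\le d^{-0.7}.
\]
\item \textbf{Condition $\mathcal G_3$:} For all $v$ in layers $i\ge2$ and all $x\in[\eta/2,1-\eta/2]$,
\[
\big|H_v(x)-x-((P-P^2)\one_{\le x})_v\big|\le10d^{-0.7}.
\]
\item \textbf{Condition $\mathcal G_4$:} For all $v$, we have $|(P_\perp^2\one_{\le U_v})_v|\le d^{-0.7}$.
\item \textbf{Condition $\mathcal G_5$:} For all $i\ge2$ and all $y\in\eta\mathbb Z$ with $|y|\le1/\eta$, we have $|\sum_{v\in V_i}X_v(y)|\le\eta N_i$.
\end{itemize}

\begin{lem}\label{lem:good}
Independent uniform marks are good with probability at least $1/(2M)$.
\end{lem}
\begin{proof}
\emph{Condition $\mathcal G_1$.} By Donsker's theorem for empirical distribution functions~\cite{B99}, $w_i$ converges in law to a Brownian bridge as $N_i\to\infty$. With positive probability, a bridge stays inside $(-2,2)$ and exceeds $1$ on $[10^{-5},1-10^{-5}]$. So each layer satisfies $\mathcal G_1$ with probability at least an absolute constant, which we may assume exceeds $1/K_0$. The layers are independent, so $\Pr[\mathcal G_1]\ge K^{-5g}\ge1/M$. It remains to show that the other conditions fail with probability $o(1/M)$.

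\emph{Conditions $\mathcal G_2$ and $\mathcal G_4$.} For fixed $v,x,x'$, Bernstein's inequality gives $\mathcal G_2$ with half the stated errors, except with probability $\exp(-d^{\Omega(1)})$. Take a union bound over the at most $d^2$ vertices and a grid of spacing $1/d$, and use that $F_v$ is monotone. For $\mathcal G_4$, condition on $U_v$. Row $v$ of $P_\perp^2$ has sum zero and norm at most $d^{-5/6}$. Hoeffding's inequality then gives failure probability $\exp(-d^{\Omega(1)})$.

\emph{Condition $\mathcal G_3$.} Fix $v$ and $x$. For $u\sim v$, put $q_u^\pm:=2x-F_u(x)\pm2d^{-0.7}$. Under $\mathcal G_2$ we have $|q_u^\pm-x|\le2d^{-0.45}$ and $F_u(q_u^-)<x<F_u(q_u^+)$. Hence $H_v(x)-F_v(x)$ lies between the two sums
\[
\Sigma^\pm:=\frac1d\sum_{u\sim v}\big(\one[U_u\le q_u^\pm]-\one[U_u\le x]\big).
\]
Condition on the marks of all vertices that are not neighbors of $v$. The gadget is triangle-free, so this fixes every $q_u^\pm$, and the summands are independent. If $|q_u^\pm-x|\le2d^{-0.45}$ for all $u\sim v$, each summand has variance $\Oh(d^{-0.45})$, and
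\[
\E[\Sigma^\pm]=x-(P^2\one_{\le x})_v\pm2d^{-0.7}+\Oh(M/d).
\]
By Bernstein's inequality, $\Sigma^\pm$ is within $d^{-0.7}$ of its mean, except with probability $\exp(-d^{\Omega(1)})$. Take a union bound over $v$ and a grid of spacing at most $1/d$. Monotonicity of $H_v$ and $\mathcal G_2$ extend the estimate to all $x$.

\emph{Condition $\mathcal G_5$.} Fix $y$ and distinct $v,v'\in V_i$, and condition on $U_v=x$ and $U_{v'}=x'$. Then $A_v$ and $B_v$ are linear forms in the variables $\one[U_u\le x]-x$. The same holds for $A_{v'}$ and $B_{v'}$ with $x'$ in place of $x$. In each form, the coefficients are $\Oh(d^{-1/2})$ and their squares sum to $\Oh(1)$. Resampling the two terms $u\in\{v,v'\}$ changes each form by $\Oh(d^{-1/2})$ and makes all terms centered.

The product $X_v(y)X_{v'}(y)$ is a function of $(A_v,A_{v'},B_v,B_{v'})$ whose derivatives up to order three are $\Oh(\eta^{-3})$. By Lemma~\ref{lem:gauss}(i), replacing this vector by a centered Gaussian vector with the same covariances changes the expectation by $\Oh(\eta^{-3}d^{-1/2})$.

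The coefficients of $B_v$ and $B_{v'}$ are constant on each layer. Those of $A_v$ and $A_{v'}$ sum to zero on each layer. So in the Gaussian model, $(A_v,A_{v'})$ is independent of $(B_v,B_{v'})$. Moreover, $A_v$ has variance $\sigma_i^2\tau(x)^2$, and likewise for $v'$. Hence $X_v(y)$ and $X_{v'}(y)$ have mean zero given $(B_v,B_{v'})$. Finally, $|\mathrm{Cov}(A_v,A_{v'})|\le d|(P_\perp^2)_{vv'}|$. Lemma~\ref{lem:gauss}(ii) now gives, for the original marks,
\[
\E[X_v(y)X_{v'}(y)]=\Oh\big(\eta^{-3}d^{-1/2}+\eta^{-2}d\,|(P_\perp^2)_{vv'}|\big).
\]
By \eqref{eq:perp} and Cauchy--Schwarz, the average of $d|(P_\perp^2)_{vv'}|$ over $v'\in V_i$ is at most $d^{1/6}/\sqrt{N_i}\le d^{-1/3}$. The diagonal terms contribute at most $1/N_i$. So $N_i^{-1}\sum_vX_v(y)$ has second moment $\Oh(\eta^{-3}d^{-1/3})$. By Chebyshev's inequality and a union bound, $\mathcal G_5$ fails with probability $\Oh(k\eta^{-7}d^{-1/3})=o(1/M)$.
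\end{proof}

\subsection{Step 2: The Layers Alternate}

From here through Lemma~\ref{lem:rise}, the argument is deterministic. We fix a copy with good marks and assume that
\begin{equation}\label{eq:start}
z_v^2=1-2Z_v+\Oh(\zeta)\ \text{ for all non-root }v,\qquad|\xi^t_v|\le\zeta\ \text{ for all }v\text{ and }2\le t<n.
\end{equation}
Ties may be resolved arbitrarily. \emph{Almost all} vertices of a layer means all but an $\Oh(\eta)$ fraction.

Let $\varphi_x$ be the density of the centered normal law with standard deviation $\tau(x)$. Let $\psi:=\int_0^1\varphi_x\,\mathrm dx$, let $\Psi$ be the distribution function of $\psi$, and let $\omega:=\psi\circ\Psi^{-1}$. Define
\[
Y_v:=\tfrac12\sqrt d\,z_v^3\qquad\text{and}\qquad T_v:=\Psi(Y_v).
\]
The marks of $V_i$ deviate from the uniform law by order $N_i^{-1/2}$. We show that the $T_v$ deviate by order $\mu_i/\sqrt K$, which is larger by a factor $\sqrt{d/K}$.

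\begin{lem}\label{lem:three}
For each $i\ge2$ there is a function $f_i$ on $(0,1)$ such that the fraction of $v\in V_i$ with $T_v\le x$ is $x-\mu_if_i(x)+\Oh(\eta)$, uniformly in $x$. Moreover,
\[
\frac{0.4\,\omega(x)}{\sqrt K}\le s_if_i(x)\le\frac{8\,\omega(x)}{\sqrt K}\qquad\text{and}\qquad|f_i(x)-f_i(x')|\le4\sqrt{|x-x'|}.
\]
\end{lem}
\begin{proof}
By $\mathcal G_1$, almost all $v\in V_i$ have $U_v\in[\eta,1-\eta]$. Fix such a vertex. By \eqref{eq:start}, the order of $z^2$ is the reverse of the order of $Z$, except on pairs whose $Z$-values differ by $\Oh(\zeta)$. So up to an error $\Oh(\zeta)$, the drift $\Delta_v^2$ lies between the two values $2H_v(Z_v\pm\Oh(\zeta))-1$.

By $\mathcal G_2$, we have $|Z_v-U_v|\le d^{-0.45}$. By $\mathcal G_2$ applied to $v$ and its neighbors, $((P-P^2)\one_{\le x})_v$ changes by $\Oh(d^{-0.7})$ when $x$ moves by at most $4d^{-0.45}$. As $d^{-0.7}\le\zeta$, condition $\mathcal G_3$ gives
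\[
z_v^3=1-2Z_v+\Delta_v^2+\Oh(\zeta)=2((P-P^2)\one_{\le U_v})_v+\Oh(\zeta).
\]
Now $P-P^2=P_\perp-P_\perp^2+(\bar P-\bar P^2)$, and
\[
((\bar P-\bar P^2)\one_{\le x})_v=\sum_j(Q-Q^2)_{ij}\Big(x-\frac{w_j(x)}{\sqrt{N_j}}\Big)=\frac{h_i(x)}{\sqrt{N_i}}+\Oh(M/d).
\]
Together with $\mathcal G_4$, this shows that $Y_v=A_v+B_v+\Oh(\eta)$ for almost all $v\in V_i$.

For $x\in(0,1)$, let $\tilde x$ be the $\lceil xN_i\rceil$-th smallest mark of $V_i$, and put $\tilde h(x):=h_i(\tilde x)$. By $\mathcal G_1$ we have $|\tilde x-x|\le3/\sqrt{N_i}$. For $y$ in the grid of $\mathcal G_5$,
\[
\frac1{N_i}\sum_{v\in V_i}\chi(A_v+B_v-y)=\int_0^1\E_{\mathcal Z}\big[\chi(\sigma_i\tau(\tilde x)\mathcal Z+\mu_i\tilde h(x)-y)\big]\,\mathrm dx+\Oh(\eta).
\]
Replacing $\sigma_i\mathcal Z$ by $\mathcal Z$ costs $\Oh(\mu^2)$ in total variation. Replacing $\tau(\tilde x)$ by $\tau(x)$ costs $\Oh(d^{-1/4}/\eta)$. Both errors are $\Oh(\eta)$.

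Let $\tilde Y:=\tau(U)\mathcal Z+\mu_i\tilde h(U)$, with $U$ uniform and independent of $\mathcal Z$. This variable has bounded second moment. It also has bounded density, since $\int_0^1\mathrm dx/\tau(x)=\pi$. Hence the smoothing, the grid and the $\Oh(\eta)$ error in $Y_v$ each cost $\Oh(\eta)$. That is, for every real $y$, the fraction of $v\in V_i$ with $Y_v\le y$ is $\Pr[\tilde Y\le y]+\Oh(\eta)$.

The first-order Taylor remainder of the normal distribution function at increment $r$ is $\Oh(\min\{|r|,r^2\})=\Oh(|r|^{3/2})$. Since $\tau^{-3/2}$ is integrable and $\mu^{3/2}=\eta$, we get
\[
\Pr[\tilde Y\le y]=\Psi(y)-\mu_i\int_0^1\tilde h(x)\varphi_x(y)\,\mathrm dx+\Oh(\eta).
\]
Define $f_i(\Psi(y))$ to be this integral. By $\mathcal G_1$ and Lemma~\ref{lem:alt}, we have $|\tilde h|\le8/\sqrt K$ everywhere, and $s_i\tilde h\ge0.5/\sqrt K$ on $[2\cdot10^{-5},1-2\cdot10^{-5}]$. The stated properties follow from Lemma~\ref{lem:psi}(i) and (iii), using $0.99\cdot0.5-0.01\cdot8\ge0.4$.
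\end{proof}

The bias is now much larger than the sampling error of a neighborhood, so individual vertices can detect it. The next lemma makes this precise. It holds for every vector, so we do not need any independence.

\begin{lem}\label{lem:sample}
Let $z$ be any real vector on the gadget. For almost all $v\in V_i$ and simultaneously for all $y$,
\[
\frac{|\{u\sim v:z_u\le y\}|}d=\sum_jQ_{ij}\cdot\frac{|\{u\in V_j:z_u\le y\}|}{N_j}+\Oh(\eta).
\]
The same holds with strict inequalities.
\end{lem}
\begin{proof}
Sort each of the at most four adjacent layers $V_j$ by $z$. Choose $\Oh(1/\eta)$ prefixes, including the empty and the full one, whose consecutive sizes differ by at most $\eta N_j$. For each chosen prefix $A$, \eqref{eq:perp} shows that at most $\eta^{-2}d^{-2/3}N_j$ vertices have $|(P_\perp\one_A)_v|>\eta$. In total we exclude $\Oh(\eta^{-3}d^{-2/3}MN_i)=\Oh(\eta N_i)$ vertices. Every other prefix lies between two consecutive chosen ones.
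\end{proof}

\begin{lem}\label{lem:five}
Let $i\ge4$ and $r\ge\varepsilon$. Then all but an $\Oh(r)$ fraction of the vertices $v\in V_i$ satisfy
\[
r\mu_i/K<s_iz_v^5\le130\mu_i/K.
\]
\end{lem}
\begin{proof}
Let $J_j:=\mu_jf_j$ for $j\ge2$. These functions are bounded by $2\mu$, and they change by $\Oh(\eta)$ when their argument moves by $\Oh(\mu)$.

The order of $z^3$ is the order of $T$, and almost all vertices have $z_v^3=\Oh(\eta)$. So Lemmas~\ref{lem:three} and~\ref{lem:sample} give, for $j\ge3$ and almost all $v\in V_j$,
\[
Z_v':=\frac{1-z_v^4}2=T_v-(QJ)_j(T_v)+\Oh(\eta).
\]
Let $x\in[\varepsilon/2,1-\varepsilon/2]$. If $|T_v-x|>3\mu$, then $Z_v'$ and $T_v$ lie on the same side of $x$. Otherwise $(QJ)_j(T_v)=(QJ)_j(x)+\Oh(\eta)$. Hence, apart from an $\Oh(\eta)$ fraction of $V_j$, the set $\{Z'_v\le x\}$ lies between the two sets $\{T_v\le x+(QJ)_j(x)\pm\Oh(\eta)\}$. By Lemma~\ref{lem:three}, its density in $V_j$ is
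\[
x+(QJ)_j(x)-J_j(x)+\Oh(\eta).
\]
The order of $z^4$ is the reverse of the order of $Z'$. Applying Lemma~\ref{lem:sample} to $Z'$ shows that, outside an $\Oh(\eta)$ fraction of $V_i$, every $v$ with $T_v\in[\varepsilon,1-\varepsilon]$ satisfies
\begin{align*}
z_v^5&=(1-2Z_v')+2\big(Z_v'+((Q^2-Q)J)_i(Z_v')\big)-1+\Oh(\eta)\\
&=2\mu_i\big((S^2-S)f(T_v)\big)_i+\Oh(\eta).
\end{align*}
By Lemma~\ref{lem:alt}, $s_i$ times the main term lies between $0.4\mu_i\omega(T_v)/K$ and $64\mu_i\omega(T_v)/K$. We also have $\eta\le M^{-1}\cdot\mu_i\varepsilon/K$. So Lemma~\ref{lem:psi}(ii) gives
\[
0.3\min\{T_v,1-T_v\}\cdot\mu_i/K\le s_iz_v^5\le130\mu_i/K.
\]
Finally, by Lemma~\ref{lem:three}, only an $\Oh(r)$ fraction of $V_i$ has $\min\{T_v,1-T_v\}\le4r$.
\end{proof}

\subsection{Step 3: The Chords Sort the Layers}

Call the layers $2g,\ldots,3g-1$ the \emph{middle layers}. Let $\theta:=(K/2)^{-g/2}$. Then $\mu_i/\mu_{i+g}\le\theta$, and $\varepsilon\le\theta/a_i$ for every $i$.

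\begin{lem}\label{lem:seven}
In each middle layer $V_i$, all but an $\Oh(\theta)$ fraction of the vertices satisfy $-3/a_i\le z_v^7\le-1/a_i$.
\end{lem}
\begin{proof}
The graph between two layers is biregular. So if a set of vertices has density $r$ in one of them, it meets an $r$ fraction of the edges between them. Also, changing the signs on an $r$ fraction of the edges between $V_i$ and $V_j$ changes $\Delta_v$ by at most $2rQ_{ij}$ in absolute value, on average over $v\in V_i$.

Write $\alpha_i:=e_{i-g,i}/a_i$ and $\beta_i:=e_{i,i+g}/a_i$, with value $0$ if the chord is absent. Both are at most $3/a_i$.

\emph{Batch 6.} Let $i\ge5$, and compare the values $s_iz^5$. By Lemma~\ref{lem:five} with $r=\varepsilon$, on all but an $\Oh(\varepsilon)$ fraction of the edges from $V_i$ to $V_{i\pm1}$, the endpoint in $V_i$ has the larger value. By the same lemma with $r=130\theta$, on all but an $\Oh(\theta)$ fraction of the edges along each chord at $i$, the endpoint with the larger layer index has the larger value.

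Without these exceptions and rounding errors, $s_i\Delta_v^5$ would equal $-(1-\alpha_i-\beta_i)-\alpha_i+\beta_i$. The average of $|z_v^5|$ over $V_i$ is $\Oh(\varepsilon)$, since always $z_v^5=\Oh(1)$. Therefore
\begin{equation}\label{eq:six}
\frac1{N_i}\sum_{v\in V_i}\big|s_iz_v^6-(-1+2\beta_i)\big|=\Oh(\theta/a_i).
\end{equation}

\emph{Batch 7.} Now let $V_i$ be a middle layer. For $j=i\pm1$, \eqref{eq:six} and Markov's inequality show that the comparison between $V_i$ and $V_j$ is reversed, except on an $\Oh(\theta/a_i+\theta/a_j)$ fraction of the edges. Since $Q_{ij}/a_j=Q_{ji}/a_i\le1/a_i$, these exceptions contribute $\Oh(\theta/a_i)$ to the average error.

For $j\in\{i-g,i,i+g\}$ we have $s_j=s_i$ and $1/a_j\le\beta_j\le3/a_j$. By \eqref{eq:six}, all but an $\Oh(\theta)$ fraction of $V_j$ has $1+s_iz_v^6\in[1/a_j,7/a_j]$. These three intervals are disjoint and increase with $j$. So the comparisons along the chords keep their direction, except on an $\Oh(\theta)$ fraction of the edges. These exceptions also contribute $\Oh(\theta/a_i)$.

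Up to an average absolute error of $\Oh(\theta/a_i)$, we thus have $s_i\Delta_v^6=(1-\alpha_i-\beta_i)-\alpha_i+\beta_i$. With the same error,
\[
z_v^7=2s_i(\beta_i-\alpha_i)=2s_i\cdot\frac{2-(2+s_i)}{a_i}=-\frac2{a_i}.
\]
Markov's inequality completes the proof.
\end{proof}

Since $a_i>3a_{i+1}$, the interval in Lemma~\ref{lem:seven} for layer $i$ lies strictly above the interval for layer $i+1$.

\subsection{Step 4: Completing the Proof of Theorem~\ref{thm:lower}}\label{sec:complete}

\begin{lem}\label{lem:rise}
Some vertex of the copy satisfies $z_v^{g/2+6}\ge g/3$.
\end{lem}
\begin{proof}
While the layers are sorted, layer $i$ rises at speed $\nu_i:=Q_{i,i-1}-Q_{i,i+1}$. For the middle layers,
\[
\nu_i=\frac{1-r_i}{1+r_i}+\Oh(K^{-4g}),\qquad\text{where }r_i:=\frac1K\Big(1-\frac1{k+i}\Big).
\]
Since $r_{i+1}-r_i\ge1/(4Kk^2)$, we get $\nu_i\ge0.9$ and $\nu_i-\nu_{i+1}\ge1/(3Kk^2)$. This is the purpose of the denominator $k+i$ in the path weights: a smaller layer rises more slowly and does not overtake. Put $\delta:=1/(20Kk^2)$, so that $\nu_i-\nu_{i+1}>6\delta$.

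We first control the exceptional vertices. Let $\mathcal B_0$ be the set of vertices in the middle layers that violate the bounds of Lemma~\ref{lem:seven}. Its density in each layer is $\Oh(\theta)\le\delta/4$, because $g\ge g_0$. Obtain $\mathcal B_{t+1}$ from $\mathcal B_t$ by adding all vertices of the middle layers with $(P\one_{\mathcal B_t})_v>\delta$.

If $\mathcal B_t$ has density at most $\delta/2$ in every layer, then each added vertex has $(P_\perp\one_{\mathcal B_t})_v>\delta/2$. By \eqref{eq:perp}, at most $4\delta^{-2}d^{-2/3}MD\le\delta D/(4g)$ vertices are added. By induction, $\mathcal B_t$ has density at most $\delta/2$ in every layer for all $t\le g$.

We claim that
\begin{equation}\label{eq:rise}
|z_v^{7+t}-z_v^7-t\nu_i|\le3\delta t\qquad\text{for }2g+t\le i\le3g-1-t\text{ and }v\in V_i\setminus\mathcal B_t.
\end{equation}
This is trivial for $t=0$. Suppose it holds for $t$. Then within this range of layers, every vertex of $V_i\setminus\mathcal B_t$ is strictly above every vertex of $V_{i+1}\setminus\mathcal B_t$.

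Let $v\in V_i\setminus\mathcal B_{t+1}$, with both $i-1$ and $i+1$ in the range. At most $\delta d$ of its gadget neighbors lie in $\mathcal B_t$, and they move $\Delta_v^{7+t}$ away from $\nu_i$ by at most $2\delta$. Chords, non-gadget edges and noise together contribute at most $\delta$. This proves \eqref{eq:rise} for $t+1$.

Taking $t=g/2-1$ and $i=5g/2$, we find a vertex with
\[
z_v^{g/2+6}\ge-1+(g/2-1)(0.9-3\delta)\ge g/3.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use the graph of Lemma~\ref{lem:graph}. We have $\zeta^2b/n\ge\eta^2R\ge R^{0.97}\ge\log^{2.9}n$. By Lemma~\ref{lem:noise}, with probability at least $1-n^{-3}$, all noise terms in the first $n$ batches are at most $\zeta$ in absolute value.

If the marks on all copies are independent and uniform, then by Lemma~\ref{lem:good} no copy is good with probability at most
\begin{equation}\label{eq:nogood}
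\exp\Big(-\frac L{2M}\Big)\le\exp\Big(-\frac R{8M^{18}}\Big)\le n^{-3}.
\end{equation}

\emph{Rule (T1).} The balls of the first batch choose their bins uniformly. Let $x_v$ be the resulting loads, and let $\mathsf F$ be the distribution function of $\mathrm{Pois}(b/n)$. Independently for each $v$, draw $U_v$ uniformly from $(\mathsf F(x_v-1),\mathsf F(x_v)]$. If the $x_v$ were independent Poisson variables, the marks would be independent and uniform. The copies occupy at most $n/2$ bins. So by Lemma~\ref{lem:poisson} and \eqref{eq:nogood}, some copy is good with probability at least $1-4n^{-3}$.

In such a copy, $x_u<x_v$ implies $U_u<U_v$. Also, $x_u=x_v$ implies $|U_u-U_v|\le\sqrt{n/b}\le\zeta$. By $\mathcal G_2$, a non-root vertex is therefore tied with only $\Oh(\zeta d)$ neighbors, and $\Delta_v^1=1-2Z_v+\Oh(\zeta)$. Since $|z_v^1|=|\xi_v^0|\le\zeta$, assumption \eqref{eq:start} holds. Lemma~\ref{lem:rise} gives $\Gap(m)\ge\frac g3\cdot\frac bn$ for $m:=(g/2+6)b$.

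\emph{Rule (T2).} Generate the ranking of the first batch from independent uniform marks. Then already $z_v^1=1-2Z_v+\Oh(\zeta)$ for all non-root $v$. So the same argument applies one batch earlier, with $m:=(g/2+5)b$.

In both cases the failure probability is at most $5n^{-3}\le n^{-2}$, and $g=\Theta(\log R/\log(1/\lambda))$.
\end{proof}

\section{Application to Dense Expanders and Time-Dependent Processes}\label{sec:appl}

\begin{cor}\label{cor:tight}
Fix $\gamma\in(0,1)$, and let $c$ be the constant of Theorem~\ref{thm:lower}. Let $nd$ be even, $n^\gamma\le d\le n/\log^3n$ and $b\ge n^{1+\gamma}d$. Consider unit weights and either tie-breaking rule. The implied constants below depend only on $\gamma$.
\begin{enumerate}
\item[(i)] If $(d/n)^{c\gamma}\le\lambda\le1/2$, then the worst-case gap on $(n,d,\lambda)$-graphs is
\[
\Theta\Big(\frac bn\cdot\frac{\log(n/d)}{\log(1/\lambda)}\Big).
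\]
The upper bound holds w.h.p.\ for every such graph and every multiple $m$ of $b$. The lower bound holds w.h.p.\ for some such graph and some $m=\Oh(b\log n)$.
\item[(ii)] If $\lambda<(d/n)^{c\gamma}$, then for every $(n,d,\lambda)$-graph and every multiple $m$ of $b$, w.h.p.\ $\Gap(m)=\Oh(b/n)$.
\end{enumerate}
\end{cor}
\begin{proof}
Here $R\ge\min\{n^\gamma,n/d\}\ge\max\{(n/d)^\gamma,\log^3n\}$. Apply Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

We now return to the framework of~\cite{LS22a}. There, $p_i$ is the probability that a ball joins the $i$-th heaviest bin, ranked at the start of the batch. Condition $\mathcal C_2$ with constant $C$ says that $\max_ip_i\le C/n$. Condition $\mathcal C_1$ with quantile $1/2$ and bias $\epsilon$ says that for all $j\le n/2$,
\[
\sum_{i\le j}p_i\le(1-\epsilon)\frac jn\qquad\text{and}\qquad\sum_{i>n-j}p_i\ge(1+\epsilon)\frac jn.
\]

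\begin{cor}\label{cor:false}
Fix $\gamma\in(0,1)$. For even $n$ and every $b\ge n^{1+\gamma}$, there is a process with unit weights and the following properties. In every batch its probability vector, which depends on the history, satisfies $\mathcal C_1$ with quantile $1/2$ and bias $1/4$, and $\mathcal C_2$ with $C=2$. For some multiple $m$ of $b$, w.h.p.\ $\Gap(m)=\Omega(\frac bn\log n)$.
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:lower} with rule (T2), $\lambda=1/2$ and $d:=2\lfloor n^{\gamma/2}/2\rfloor$. Then $R=d$ and $\Phi\ge1/4$. Order the bins by load, and order ties by the ranking of the batch. A ball joins one of the first $j$ bins only if both endpoints of its edge are among them. It joins one of the last $j$ bins whenever one endpoint is among them. The definition of $\Phi$ now gives $\mathcal C_1$, as in~\cite[Lemma~6.1]{LS22a}. Condition $\mathcal C_2$ holds because $\Delta_v^t\le1$.
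\end{proof}

So for these batch sizes and constant bias, the bound of~\cite[Theorem~4.2]{LS22a} is tight for time-dependent vectors. The remark following~\cite[Theorem~5.1]{LS22a} asserts a gap of $\Oh(b/n+\log n)$ for such vectors when $b\le n^3$. Corollary~\ref{cor:false} contradicts it.

The step that fails is in~\cite[Section~5.2]{LS22a}. It uses the prefix sums in $\mathcal C_1$ to replace $p_i$ by $(1-\epsilon)/n$ for each heavy bin. That replacement is valid for an expression linear in $p$ with non-increasing, non-negative coefficients. Over a whole batch, however, the potential grows exponentially in $p_i$, so heavy bins with $p_i>1/n$ can dominate it.

The step is sound when each heavy bin individually has $p_i\le(1-\epsilon)/n$, as in \textsc{Two-Choice}, the $(1+\beta)$-process and \textsc{Quantile}. The additive bound for bounded-degree expanders in~\cite[Theorem~6.3]{LS22a} relies on the time-dependent statement. Our graphs have growing degree, so they invalidate that derivation but are not counterexamples to its conclusion.

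\section{Conclusions}\label{sec:concl}

For polynomial degrees up to $n/\log^3n$ and batch sizes $b\ge n^{1+\Omega(1)}d$, we determined when every $(n,d,\lambda)$-graph has gap $\Oh(b/n)$, and how large the gap can be otherwise. The large gap needs no adversarial start or tie-breaking. It grows out of the fluctuations of the first batch.

Three questions remain. First, our lower bound needs many balls per edge in each batch, and we do not know whether it persists for $n\log n\le b\le nd$. Second, it gains a factor of order at most $\log d$, so it does not decide whether the full factor $\log n$ occurs at bounded degree with random tie-breaking. Third, the lower bound is attained at a particular $m=\Oh(b\log n)$, and it would be interesting to know whether a gap of this order can last for all larger $m$.

\appendix
\section{Tools}\label{sec:tools}

\subsection{Auxiliary Probabilistic Claims}

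The two lemmas of this subsection are standard.

\begin{lem}\label{lem:poisson}
Throw $b$ balls uniformly into $n$ bins, and fix at most $n/2$ of the bins. Every outcome of their loads is at most $4$ times as likely as it is for independent $\mathrm{Pois}(b/n)$ loads.
\end{lem}
\begin{proof}
The true loads are independent Poisson loads conditioned on having sum $b$. So the likelihood ratio is $\Pr[\mathrm{Pois}(b')=j]/\Pr[\mathrm{Pois}(b)=b]$, for some $j$ and some $b'\ge b/2$. The numerator is at most $1/\sqrt{b'}$, and the denominator is at least $1/(e\sqrt b)$.
\end{proof}

\begin{lem}\label{lem:gauss}
(i) Let $X_1,\ldots,X_N$ be independent centered vectors in $\mathbb R^4$ with $\|X_j\|\le c_j$. Let $X^*$ be a centered Gaussian vector with the covariance matrix of $\sum_jX_j$. If the third partial derivatives of $F$ are bounded by $B$, then
\[
\Big|\E\Big[F\Big(\sum_jX_j\Big)\Big]-\E[F(X^*)]\Big|=\Oh\Big(B\sum_jc_j^3\Big).
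\]
(ii) Let $A,A'$ be jointly Gaussian, and let $f_1,f_2$ be smooth with $|f_1'|,|f_2'|\le B$. Then $|\mathrm{Cov}(f_1(A),f_2(A'))|\le B^2|\mathrm{Cov}(A,A')|$.
\end{lem}
\begin{proof}
Part (i) is Lindeberg's argument. Replace the $X_j$ one at a time by Gaussian vectors with the same covariance. The Taylor terms up to order two agree in expectation, and the remainder is $\Oh(Bc_j^3)$. For (ii), keep the marginals fixed and vary the covariance, starting from $0$. By Gaussian integration by parts, the derivative of $\E[f_1(A)f_2(A')]$ with respect to the covariance is $\E[f_1'(A)f_2'(A')]$.
\end{proof}

\subsection{Auxiliary Non-Probabilistic Claims}

\begin{lem}\label{lem:psi}
The functions $\varphi_x$, $\psi$, $\Psi$ and $\omega$ of Section~\ref{sec:lower} have the following properties.
\begin{enumerate}
\item[(i)] For every $y$, the values $x\notin[2\cdot10^{-5},1-2\cdot10^{-5}]$ contribute at most $\psi(y)/100$ to $\int_0^1\varphi_x(y)\,\mathrm dx$.
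\item[(ii)] For $q\in(0,1)$, we have $\min\{q,1-q\}\le\omega(q)\le2$.
\item[(iii)] If $|h|\le1$ and $f(\Psi(y))=\int_0^1h(x)\varphi_x(y)\,\mathrm dx$, then $|f(q)-f(q')|\le4\sqrt{|q-q'|}$.
\end{enumerate}
\end{lem}
\begin{proof}
Substitute $x=\sin^2(\beta/2)$ with $\beta\in(0,\pi)$. Then
\[
\varphi_x(y)\,\mathrm dx=\frac1{\sqrt{2\pi}}\exp\Big(-\frac{2y^2}{\sin^2\beta}\Big)\,\mathrm d\beta.
\]
This density is symmetric about $\pi/2$ and non-decreasing on $(0,\pi/2]$. So the two end intervals of length $\pi/200$ carry at most $1/100$ of its mass. Since $\sin^2(\pi/400)>2\cdot10^{-5}$, this proves (i).

Craig's formula~\cite{C91} states that $\Pr[\mathcal Z>r]=\frac1\pi\int_0^{\pi/2}\exp(-r^2/(2\sin^2\beta))\,\mathrm d\beta$ for $r\ge0$. It gives $\psi(y)=\sqrt{2\pi}\,\Pr[\mathcal Z>2|y|]$. Hence, for $y\ne0$,
\[
\psi(y)\le\sqrt{\pi/2}\,e^{-2y^2}\le2e^{-2y^2}=|\psi'(y)|\le2.
\]
Integrating $\psi\le|\psi'|$ over $[|y|,\infty)$ gives $1-\Psi(|y|)\le\psi(y)$, and (ii) follows.

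For (iii), let $q$ and $q'$ lie on the same side of $1/2$. Every $\varphi_x(y)$ is decreasing in $|y|$, so $|f(q)-f(q')|\le|\omega(q)-\omega(q')|$. The derivative of $\omega^2$ is $2\psi'\circ\Psi^{-1}$, which is at most $4$ in absolute value. Therefore $|\omega(q)-\omega(q')|\le2\sqrt{|q-q'|}$. For general $q$ and $q'$, split the interval at $1/2$.
\end{proof}

\end{document}
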